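# Stochastic Gradient HMC Does Not Accumulate Error on Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Hamiltonian Monte Carlo (SGHMC) omits the Metropolis–Hastings test and relies on a friction term that balances the noise in its dynamics. Minibatch noise is unknown, state dependent and non-Gaussian, so the balance is never exact, and one expects the error to build up over the mixing time. We prove that for smooth log-concave targets it does not. Up to a universal constant, the long-run Kullback–Leibler (KL) error of the discrete algorithm is at most the KL error of the noise in a *single* step, plus $L^2h^2d$. Here $L$ is the smoothness, $d$ the dimension, and $h$ the learning rate divided by the friction. The bound holds for every friction and contains no mixing rate or condition number. For minibatch noise with covariance $V$, the noise contributes $h^2\|V\|_F^2$ and an explicit tail term, and the first of these is sharp. The result is new even for the unadjusted Langevin algorithm, whose bias bound improves from $Lhd$ to $L^2h^2d$. The proof rests on a transport inequality for one leapfrog step.

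## 1. Introduction

SGHMC (Chen, Fox and Guestrin, 2014) and its first-order relative, stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011), are standard methods for Bayesian inference on large datasets. Chen, Fox and Guestrin showed that friction restores the correct stationary distribution under three idealizations: time is continuous, the gradient noise is Gaussian, and its covariance is known. None holds in practice. Their supplement bounds the error caused by an inaccurate covariance by the size of the inaccuracy divided by an assumed mixing rate. It leaves open the case of their own irreversible dynamics.

Much has since been learned about this error. Expansions for smooth test functions give a bias proportional to the step size, with constants that depend on a Poisson equation (Vollmer et al., 2016; Chen, Ding and Carin, 2015). Coupling arguments give Wasserstein bounds under strong convexity (Cheng et al., 2018; Dalalyan and Karagulyan, 2019). The sharpest of these are due to Paulin and Whalley (2026a,b), who also restrict the friction in the kinetic case.

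For KL divergence, the known bounds are of two kinds. The first kind is linear in the step size $h$, although Gaussian examples have error of order $h^2$ (Vempala and Wibisono, 2019; Durmus et al., 2019). The bound of Durmus et al. is the closest precedent for ours. It concerns SGLD with gradient noise covariance $V$, needs only convexity, and has order $h(Ld+\operatorname{tr}V)$. The second kind obtains terms of order $h^2$ by adding local errors along the trajectory (Mou et al., 2022; Das et al., 2023). Such bounds do not need convexity, but they grow with the length of the run or the mixing time. A recent example for $n$ steps of SGLD has order $d^2h^2(1+nh+\log n)$ (arXiv:2612.48437).

In this paper, we remove all three idealizations for log-concave targets. We obtain a second-order bound, and we show that the mixing rate can be left out of it altogether. Up to a tail term, the long-run KL error of SGHMC is
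$$O\big(h^2\|V\|_F^2+L^2h^2d\big).$$
The noise may depend on the state in any measurable way, and we assume neither strong convexity nor third derivatives. To our knowledge, no such bound was known even with exact gradients and no momentum.

Our Lyapunov function combines entropy with optimal transport. This idea comes from the continuous-time analysis of Lu (2026); see also Monmarché and Wang (2026). The use of Wasserstein distance to control a KL divergence follows Durmus et al. (2019). The main new ingredient is an inequality for one leapfrog step with an arbitrary momentum distribution, in which all first-order discretization errors cancel. We derive it from Fathi's (2018) entropic form of the Blaschke–Santaló inequality.

## 2. Stochastic Gradient HMC

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$. Throughout, $U$ is convex and $\nabla U$ is $L$-Lipschitz. We write $\gamma=\mathcal N(0,I)$. The symbols $c$, $C$ and $\lesssim$ refer to positive universal constants.

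We use the parameterization recommended by Chen, Fox and Guestrin, with learning rate $\eta>0$ and friction $\alpha\in(0,1]$:
$$
\theta_{k}=\theta_{k-1}+v_{k-1},\qquad v_{k}=(1-\alpha)v_{k-1}-\eta\nabla U(\theta_{k})+\sqrt{2\alpha\eta}\,N_{k}. \tag{1}
$$
The vector $N_k$ collects all the noise in step $k$. Given the past, it has mean zero and its law depends only on $\theta_k$. The friction is balanced when this law is $\gamma$. We call
$$h=\eta/\alpha$$
the *effective step size*. Taking $\alpha=1$ gives SGLD with step size $h$. A general mass matrix, with friction proportional to it, reduces to Eq. (1) by a linear change of variables.

In the most common implementation, which we call *plain SGHMC*, no estimate of the gradient noise is used. Then
$$
N=\xi-\sqrt{h/2}\;\frac1b\sum_{i=1}^b\zeta_i,\qquad V(\theta)=\frac1b\operatorname{Cov}(\zeta_1\mid\theta). \tag{2}
$$
Here $b$ is the minibatch size and $\xi\sim\gamma$ is independent injected noise. Given $\theta$, the $\zeta_i$ are i.i.d. centered errors of single-observation gradient estimates.

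It helps to view Eq. (1) as a splitting scheme, as in Matthews and Weare (2018) and Garriga-Alonso and Fortuin (2021). Set
$$
\beta=1-\alpha,\qquad \lambda=1-\beta^2,\qquad \tau=\frac{\eta}{1+\beta},\qquad \epsilon=\sqrt{2\tau}.
$$
Then $\alpha\le\lambda\le\min(1,2\alpha)$ and $\lambda h/4\le\tau\le\lambda h$. Let $\Phi(\theta,r)=(\theta',r')$ be the leapfrog map
$$
\theta'=\theta+\epsilon r-\tau\nabla U(\theta),\qquad r'=r-\tfrac\epsilon2\big(\nabla U(\theta)+\nabla U(\theta')\big).
$$
It preserves volume and satisfies $\Phi(\theta',-r')=(\theta,-r)$. Define the momenta
$$r_k^-=v_{k-1}/\epsilon-\tfrac\epsilon2\nabla U(\theta_k),\qquad r_k^+=v_k/\epsilon+\tfrac\epsilon2\nabla U(\theta_k).$$
Substitution shows that Eq. (1) is exactly
$$
r_k^+=\beta r_k^-+\sqrt\lambda\,N_k,\qquad (\theta_{k+1},r_{k+1}^-)=\Phi(\theta_k,r_k^+). \tag{3}
$$
Thus SGHMC alternates a noisy friction step with a leapfrog step that uses exact gradients.

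We write $\mu_k$ for the law of $\theta_k$. We assume that $\mu_0$ has a finite second moment and finite KL divergence from $\pi$, and we draw $v_0\sim\mathcal N(0,\epsilon^2I)$ independently of $\theta_0$.

## 3. The Error of Stochastic Gradient HMC

We measure the error of the noise in one step in two ways. The first applies to any noise:
$$
D_1(\theta)=\mathrm{KL}\big(\operatorname{law}(N\mid\theta)\,\|\,\gamma\big).
$$
The second applies to plain SGHMC at points where $h\|V(\theta)\|_{\rm op}\le c$, and is $+\infty$ otherwise:
$$
D_2(\theta)=h^2\|V(\theta)\|_F^2+\frac hb\,\mathbb E\Big[|\zeta_1|^2\exp\Big(-\frac{b^2}{64\,\eta|\zeta_1|^2}\Big)\,\Big|\,\theta\Big].
$$
Let $D=\min(D_1,D_2)$. Three cases show its size.

- If the gradient noise is Gaussian and is corrected with an estimate $\hat V$, then $N\sim\mathcal N(0,I+h(V-\hat V)/2)$. Hence $D_1\le h^2\|V-\hat V\|_F^2$ whenever $h\|V-\hat V\|_{\rm op}\le1$.
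- For plain SGHMC, convexity of KL always gives $D_1\le h\operatorname{tr}V/4$.
- The tail term in $D_2$ is at most $64\alpha h^2\,\mathbb E[|\zeta_1|^4\mid\theta]/b^3$. For bounded noise it is exponentially small in $1/\eta$.

**Theorem 3.1.** *There are universal constants $c,\Lambda>0$ with the following property. Let $\alpha\in(0,1]$ and $h\le c/L$, and put*
$$
\Delta=\frac1\Lambda\log\mathbb E_\pi e^{\Lambda D}+L^2h^2d\;\le\;\sup_\theta D(\theta)+L^2h^2d,\qquad R_0=\mathrm{KL}(\mu_0\|\pi)+\eta Ld .
$$

*(i) For every $n\ge1$,*
$$
\frac1n\sum_{k=1}^n\mathrm{KL}(\mu_k\|\pi)\lesssim\Delta+\frac{W_2^2(\mu_0,\pi)}{hn}+\frac{R_0}{\alpha n}.
$$
*In particular, if $\mu_k$ converges weakly to $\tilde\pi$, then $\mathrm{KL}(\tilde\pi\|\pi)\lesssim\Delta$.*

*(ii) Suppose also that $U$ is $m$-strongly convex, and let $\rho=\min(\alpha,mh)$. For $n\ge1/\rho$,*
$$
\frac1n\sum_{k=n+1}^{2n}\mathrm{KL}(\mu_k\|\pi)\lesssim\Delta+e^{-c\rho n}R_0,\qquad
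\mathrm{KL}(\mu_n\|\pi)\lesssim\frac\alpha\rho\big(\Delta+e^{-c\rho n}R_0\big).
$$

By convexity of KL, the averaged bounds also hold for the law of a uniformly chosen iterate.

Intuitively, the momentum is a weighted average of recent noise vectors, and averaging does not make noise less Gaussian. At each position, the momentum is therefore about as close to $\gamma$ as one noise vector is. Convexity then prevents the position from being much further from equilibrium than the momentum. Neither step requires the sampler to cross the target, which is why no mixing rate appears.

To make this precise, we use the notation
$$
\mathcal K(Z\mid W)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Z\mid W)\,\|\,\gamma\big),\qquad w(Z)=\tfrac12W_2^2(\operatorname{law}Z,\pi).
$$

### 3.1 One Friction Step

**Lemma 3.1.** *Suppose that $r$ and $N$ are independent given $\theta$. Then*
$$
\mathcal K(\beta r+\sqrt\lambda N\mid\theta)\le(1-\lambda/2)\,\mathcal K(r\mid\theta)+C\lambda\,\mathbb E D(\theta).
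$$

The noise error enters with the same factor $\lambda$ as the contraction. With $D_1$, this is the Shannon–Stam inequality. With $D_2$, it takes the place of the central limit theorem in the usual justification of SGHMC. Each gradient error need only be small compared with the momentum, and may be large compared with the injected noise.

### 3.2 One Leapfrog Step

Let $(\theta,r)$ be square integrable, and let $(\theta',r')=\Phi(\theta,r)$. Put
$$
P=\mathrm{KL}(\operatorname{law}\theta\,\|\,\pi),\qquad K=\mathcal K(r\mid\theta),\qquad G=\mathbb E|\nabla U(\theta')-\nabla U(\theta)|^2 .
$$
Assume that $P$ and $K$ are finite, and define $P',K'$ in the same way from $(\theta',r')$. Let $Y\sim\pi$ be the image of $\theta$ under the optimal transport map.

**Theorem 3.2.** *For every step size,*
$$
w(\theta')\le w(\theta)+\epsilon\,\mathbb E\langle r,\theta-Y\rangle+\tau\big(-P+3K+K'+\tau G\big). \tag{4}
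$$

The term linear in $r$ is inertia. The last term says that the distribution accelerates toward $\pi$ unless $P$ is comparable to the error in the momentum. The remainder $\tau G$ has order $\tau^2L^2d$. Separate bounds on the drift and the noise would leave terms of order $\tau Ld$, but these cancel in the proof.

We also need the energy error $\mathcal E=H\circ\Phi-H$, where $H(\theta,r)=U(\theta)+|r|^2/2$. The sum $P+K$ is the KL divergence of $(\theta,r)$ from $\pi\otimes\gamma$. Volume preservation and reversibility therefore give
$$
P'+K'=P+K+\mathbb E\,\mathcal E(\theta,r),\qquad \mathcal E(\theta',-r')=-\mathcal E(\theta,r). \tag{5}
$$

**Lemma 3.2.** *If $\tau L\le1$, then*
$$
\tau G\lesssim\tau^2L^2(d+P+K),\qquad \mathbb E\,\mathcal E(\theta,r)\lesssim\tau L(d+P+K). \tag{6}
$$
*For any other momentum $\tilde r$ with $\tilde K=\mathcal K(\tilde r\mid\theta)<\infty$,*
$$
\big|\mathbb E\,\mathcal E(\theta,r)-\mathbb E\,\mathcal E(\theta,\tilde r)\big|\lesssim\tau L\sqrt{(d+P+K+\tilde K)(K+\tilde K)}. \tag{7}
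$$

Both lemmas and Theorem 3.2 are proved in the Supplementary Material.

### 3.3 Combining the Two Steps

From each position $\theta_k$, we apply the leapfrog estimates both forward and backward in time.

*Proof of Theorem 3.1.* We may assume $\Delta<\infty$. Write
$$P_k=\mathrm{KL}(\mu_k\|\pi),\qquad K_k^\pm=\mathcal K(r_k^\pm\mid\theta_k),\qquad w_k=w(\theta_k),$$
and let $G_k$ be the value of $G$ for the step from $\theta_k$ to $\theta_{k+1}$. For $k\ge1$, put
$$
K_k=K_k^++K_k^-,\qquad T_k=P_k+K_k,\qquad e_k=\mathbb ED(\theta_k)+L^2h^2(d+T_k).
$$
The variational formula (A5) of the Supplementary Material gives
$$
e_k\le\Delta+(\Lambda^{-1}+L^2h^2)\,T_k. \tag{8}
$$
The same formula, Lemma 3.1 and Eq. (5) show by induction that all these quantities and all second moments are finite.

*Step 1: the momentum.* For $k\ge0$, let
$$A_k=(P_k+K_k^+)+(P_{k+1}+K_{k+1}^-).$$
By Eq. (5),
$$
A_k-A_{k-1}=2(K_k^+-K_k^-)+\mathbb E\,\mathcal E(\theta_k,r_k^+)-\mathbb E\,\mathcal E(\theta_k,-r_k^-).
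$$
By Lemma 3.1, the first term is at most $-\lambda K_k/2+C\lambda e_k$. By Eq. (7) and $\tau\le\lambda h$, the difference of energy errors is at most $\lambda K_k/4+C\lambda e_k$. Hence
$$
A_k-A_{k-1}\le-\tfrac\lambda4K_k+C\lambda e_k. \tag{9}
$$

*Step 2: the position.* Apply Theorem 3.2 to $(\theta_k,r_k^+)$, and also to $(\theta_k,-r_k^-)$, whose image is $(\theta_{k-1},-r_{k-1}^+)$. Add the first inequality to $\beta$ times the second. The inertia terms cancel, because $\mathbb E[r_k^+\mid\theta_k]=\beta\,\mathbb E[r_k^-\mid\theta_k]$. With Eq. (6), we obtain
$$
w_{k+1}-(1+\beta)w_k+\beta w_{k-1}\le\tau\big(-P_k+3K_k+K_{k+1}^-+K_{k-1}^++Ce_k\big).
$$
Define $Q_k=(w_{k+1}-\beta w_k)/\tau+K_k^+-K_{k+1}^-$. The last inequality becomes
$$
Q_k-Q_{k-1}\le-P_k+4K_k+Ce_k. \tag{10}
$$

*Step 3: a Lyapunov function.* Let $\omega=\lambda\alpha/\tau\le4\alpha/h$. The inertia term in Eq. (4) satisfies
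$$
\frac{\lambda\epsilon}\tau\big|\mathbb E\langle r,\theta-Y\rangle\big|\le\frac{2\lambda\epsilon}\tau\sqrt{Kw(\theta)}\le4\sqrt{K\omega w(\theta)}\le\omega w(\theta)+4K .
$$
We can write $w_{k+1}-\beta w_k$ in two ways:
$$\alpha w_k+(w_{k+1}-w_k)=\alpha w_{k+1}-\beta(w_k-w_{k+1}).$$
Apply Eq. (4) forward from $\theta_k$ in the first expression, and backward from $\theta_{k+1}$ in the second. This gives
$$
-8A_k-\tau G_k\le\lambda Q_k\le2\omega w_k+8A_k+\tau G_k .
$$
For $c$ small, Eq. (6) gives $\tau G_k\le A_k+C_1\tau^2L^2d$ with $C_1$ universal. Therefore
$$\mathcal L_k=A_k+\tfrac{\lambda}{20}Q_k+C_1\tau^2L^2d$$
satisfies
$$
\tfrac12A_k\le\mathcal L_k\lesssim A_k+\omega w_k+\tau^2L^2d. \tag{11}
$$
By Eqs. (9) and (10), $\mathcal L_k-\mathcal L_{k-1}\le-\lambda T_k/20+C\lambda e_k$. Taking $\Lambda$ large and $c$ small in Eq. (8), we conclude that
$$
\mathcal L_k\le\mathcal L_{k-1}-\tfrac\lambda{40}T_k+C\lambda\Delta. \tag{12}
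$$

*Step 4: summation.* Our initialization gives $K_0^+=\frac\tau4\mathbb E|\nabla U(\theta_0)|^2$, which is at most $\tau L(P_0+d)$ by (A7). Eqs. (5) and (6) then give $A_0\lesssim R_0$, so $\mathcal L_0\lesssim R_0+\omega w_0$. Summing Eq. (12) and using $\mathcal L_n\ge0$ proves (i). The statement about $\tilde\pi$ follows from lower semicontinuity of KL.

Under strong convexity, $w_k\le P_k/m$ by (A2). Eq. (11) then gives
$$\mathcal L_0\lesssim\frac\alpha\rho R_0,\qquad \mathcal L_k\lesssim\frac\alpha\rho(T_k+T_{k+1})+\Delta\quad(k\ge1).$$
By Eq. (12), the second bound also holds with $\mathcal L_{k+1}$ on the left. Adding Eq. (12) at $k$ and $k+1$ now yields
$$(1+c\rho)\mathcal L_{k+1}\le\mathcal L_{k-1}+C\lambda\Delta.$$
Together with $\mathcal L_1\le\mathcal L_0+C\lambda\Delta$, this implies $\mathcal L_n\lesssim\frac\alpha\rho(e^{-c\rho n}R_0+\Delta)$. The last-iterate bound follows from $P_n\le2\mathcal L_n$. The averaged bound follows by summing Eq. (12) from $n+1$ to $2n$. ∎

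#### Connection to First-order Langevin Dynamics

With $\alpha=1$ and exact gradients, Eq. (1) is the unadjusted Langevin algorithm and $D=0$. Its KL bias is therefore $O(L^2h^2d)$ on every smooth log-concave target. If $U$ is $m$-strongly convex and $\kappa=L/m$, a randomly chosen iterate reaches KL error $\delta^2$ in $\tilde O(\kappa\sqrt d/\delta)$ steps. The corresponding count in Durmus et al. (2019) is $\tilde O(\kappa d/\delta^2)$. Under the same assumptions, dependence on $\sqrt d/\delta$ was known in the weaker Wasserstein metric (Pedrotti and Whalley, 2026).

### 3.4 The Bound in Practice

Theorem 3.1 suggests a tuning rule. Choose $h$ so that $h(\|V\|_F+L\sqrt d)$ matches the desired accuracy. Then lower the friction toward $mh$, holding $h$ fixed. This shrinks the tail term without changing the rate $\rho$.

#### Computational Complexity

**Corollary 3.1.** *Let $U$ be $m$-strongly convex and $\delta\in(0,1)$. Suppose that $\|\operatorname{Cov}(\zeta_1\mid\theta)\|_F\le F$ and $|\zeta_1|\le\sigma$ at every $\theta$. Then plain SGHMC with $b=1$ and suitable $\eta,\alpha$ achieves $\mathrm{KL}(\mu_n\|\pi)\le\delta^2$ after*
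$$
n=\tilde O\Big(\frac{L\sqrt d+F}{m\delta}+\frac\sigma{\sqrt m}\Big)
$$
*gradient evaluations. The notation hides logarithms of $R_0$, $1/\delta$ and $\sigma^2/m$.*

*Proof.* Let $J=\log(2+\sigma^2/(m\delta^2))$. For a small universal $c'$, choose
$$h=c'\min\Big\{\frac{\delta}{L\sqrt d+F},\ \frac1{\sigma\sqrt{mJ}}\Big\},\qquad \alpha=mh.$$
Then $\eta=mh^2$, so the tail term of $D_2$ is at most $(\sigma^2/m)\exp(-J/(64c'^2))$. Thus $\Delta/\delta^2$ tends to zero with $c'$, uniformly in the other parameters. Since $\rho=\alpha$, Theorem 3.1(ii) gives the claim. ∎

For comparison, the rejection-based sampler of Chen, Chewi, Daskalakis and Rakhlin (2026) uses $\tilde O((L\sqrt d+\sigma^2)/m)$ stochastic gradients. Its dependence on $1/\delta$ is polylogarithmic, which is better than ours. For isotropic noise, however, $\sigma^2\ge\sqrt d\,\|\operatorname{Cov}(\zeta_1\mid\theta)\|_F$. At fixed accuracy, when the term $F/m$ dominates, the guarantee for unmodified SGHMC is thus smaller by a factor of $\sqrt d$.

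## 4. Examples

### 4.1 Gaussian Targets

**Proposition 4.1.** *Let $\pi=\mathcal N(0,I/L)$ and $\tau L<2$. Run plain SGHMC with any state-independent gradient noise of covariance $V$. Its stationary law satisfies*
$$
\mathrm{KL}(\tilde\pi\|\pi)\ge\tfrac1{32}\min\big\{4,\ h^2\|V\|_F^2+\tau^2L^2d\big\}.
$$
*Moreover, the linear recursion for $\mathbb E\theta_k$ has spectral radius at least $1-2Lh$.*

*Proof.* The positions form the stable autoregression
$$\theta_{k+1}=(1+\beta-\eta L)\theta_k-\beta\theta_{k-1}+\sqrt{2\alpha\eta}N_k.$$
Its stationary covariance is $(I+hV/2)/(L(1-\tau L/2))$. Gaussians maximize entropy at fixed covariance, so
$$\mathrm{KL}(\tilde\pi\|\pi)\ge\tfrac12\sum_i\big(x_i-\log(1+x_i)\big),$$
where the $x_i$ are the eigenvalues of $(hV+\tau LI)/2$. The first claim follows from $x-\log(1+x)\ge\min(x^2,1)/4$ for $x\ge0$.

The characteristic roots satisfy $z_1z_2=\beta$ and $(1-z_1)(1-z_2)=\eta L$. One of them, say $z_2$, has modulus at most $\sqrt\beta$, so $|1-z_2|\ge\alpha/2$. Hence $|1-z_1|\le2Lh$. ∎

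The Frobenius term in Theorem 3.1 is therefore sharp at every friction. The term $L^2h^2d$ is sharp when $\alpha$ is of order one.

In this example $m=L$, and a small bias $\delta^2$ forces $h\lesssim b\delta/F$, where $F=\|\operatorname{Cov}\zeta_1\|_F$. One relaxation time then costs $\Omega(F/(m\delta))$ gradient evaluations. No choice of learning rate, friction or minibatch size avoids this cost.

### 4.2 A Double Well

Log-concavity matters because of an effect described by Landauer (1975). In one dimension, the small-step limit of SGLD with $T=1+hV/2$ held fixed is
$$d\theta=-U'(\theta)\,dt+\sqrt{2T(\theta)}\,dW.$$
Its stationary density is proportional to $T(\theta)^{-1}\exp(-\int_0^\theta U'/T)$. Take a symmetric double well with barrier height $E$. Let $T=1$ on the left and $T=1+\delta$ on the right. The one-step error is at most $\delta^2/4$, but the masses of the two wells differ by a factor of order $e^{\delta E/(1+\delta)}$. Here the errors do accumulate.

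### 4.3 Bayesian Logistic Regression

Consider a dataset $\mathcal D$ with $|x_i|^2\le d$ and $\sum_ix_ix_i^T\preceq|\mathcal D|I$. Take any log-concave prior for which the posterior is proper and $L\le|\mathcal D|$. Then $|\zeta_1|^2\le4|\mathcal D|^2d$ and $V\preceq|\mathcal D|^2I/b$.

Let $b\le|\mathcal D|$ and $a=h|\mathcal D|^2/b\le c$. Theorem 3.1 bounds the long-run error by a universal multiple of
$$
a^2d+ad\exp\Big(-\frac{b}{256\,\alpha ad}\Big).
$$
This holds however ill-conditioned the design is, and however close the data are to being separable. With $a=\delta/\sqrt d$, the error is $O(\delta^2)$ once $b/\alpha\ge C\delta\sqrt d\log(2d/\delta)$. Non-Gaussianity is thus controlled by $b/\alpha$, the number of observations that the momentum averages over.

## 5. Conclusion

On a smooth log-concave target, the long-run KL error of SGHMC is bounded by the error of its noise in one step, plus a second-order discretization term. This supplies, in KL divergence and for the discrete algorithm, the error bound that Chen, Fox and Guestrin left open. The mixing rate affects only how long the sampler must run.

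Several questions remain. We have not treated $\chi^2$ divergence, or friction matrices that are not proportional to the mass. Our last-iterate bound loses a factor $\alpha/(mh)$ when the friction is large, although the averaged and stationary bounds do not. We also do not know whether $L^2h^2d$ is the correct discretization term when the friction is small.

# Supplementary Material

## A. Background on Entropy and Transport

All random vectors below are square integrable. Let $\operatorname{Ent}$ denote differential entropy, $I(\cdot\,;\cdot)$ mutual information, and $c_d=\log\int e^{-|x|^2/2}dx$. Then
$$\mathcal K(Z\mid W)=\tfrac12\mathbb E|Z|^2+c_d-\operatorname{Ent}(Z\mid W).$$
We write $\mathcal K(Z)$ when there is no conditioning. We use the following facts.

**(A1)** If $\bar Z=\mathbb E[Z\mid W]$, then $\mathcal K(Z\mid W)=\mathcal K(Z-\bar Z\mid W)+\frac12\mathbb E|\bar Z|^2$. Replacing $W$ by a function of $W$ cannot increase $\mathcal K(Z\mid W)$.

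**(A2)** We have $W_2^2(\operatorname{law}Z,\gamma)\le2\mathcal K(Z)$ (Talagrand, 1996), and hence $\mathbb E|Z|^2\le2d+4\mathcal K(Z)$. If $U$ is $m$-strongly convex, then $W_2^2(\mu,\pi)\le\frac2m\mathrm{KL}(\mu\|\pi)$ for every $\mu$ (Otto and Villani, 2000).

**(A3)** If $\mathbb EZ=0$, then $W_2^2(\operatorname{law}Z,\operatorname{law}M)\le2\mathcal K(Z)+2\mathcal K(M)$ for every $M$ (Fathi, 2018). Equivalently, under an optimal coupling,
$$\mathbb E\langle Z,M\rangle\ge\operatorname{Ent}(Z)+\operatorname{Ent}(M)-2c_d.$$

**(A4)** If $Z$ and $N$ are independent and $\mathbb EN=0$, then
$$\mathcal K(\sqrt{1-\lambda}\,Z+\sqrt\lambda N)\le(1-\lambda)\mathcal K(Z)+\lambda\mathcal K(N).$$
This is the Shannon–Stam inequality (Stam, 1959).

**(A5)** The Donsker–Varadhan formula gives
$$\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu f-\log\mathbb E_\nu e^f\ge\mathbb E_\mu f+1-\mathbb E_\nu e^f.$$

**(A6)** If $Z$ has a density, its optimal coupling to a given law is $(Z,\nabla\psi(Z))$ for a convex $\psi$. Conversely, every square-integrable pair of this form is optimally coupled (Villani, 2003, Theorem 2.12).

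**(A7)** For every $\mu$, we have $\mathbb E_\mu|\nabla U|^2\le4L(\mathrm{KL}(\mu\|\pi)+d)$.

To prove (A7), translate a minimizer of $U$ to the origin and put $\bar U=U-U(0)$. Convexity gives $\bar U(x)/2\ge\bar U(x/2)$, so $\mathbb E_\pi e^{\bar U/2}\le2^d$. Now use (A5) and the smoothness bound $|\nabla U|^2\le2L\bar U$.

## B. Proof of Lemma 3.1

It suffices to prove the inequality for fixed $\theta$. The bound with $D_1$ is (A4).

For $D_2$, define $\mathsf t(e)=|e|^2\exp(-1/(64|e|^2))$, with $\mathsf t(0)=0$. Let $z$ satisfy $\mathcal K(z)<\infty$. Let $e$ be independent of $z$ and centered, with covariance $\Sigma$, and put $y=z+e$. We first show that
$$
\mathcal K(y)-\mathcal K(z)\lesssim\|\Sigma\|_{\rm op}\big(\mathcal K(y)+\mathcal K(z)\big)+\|\Sigma\|_F\sqrt{\mathcal K(y)}+\mathbb E\,\mathsf t(e). \tag{13}
$$

*Gaussian tails.* For a fixed vector $e$ and $X\sim\mathcal N(\pm|e|^2/2,|e|^2)$,
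$$
\mathbb E\big[|X|;\,|X|>\tfrac12\big]\lesssim\mathsf t(e),\qquad \mathbf 1_{|e|\le1}\,\mathbb E\big[\exp(2X);\,|X|>\tfrac12\big]\lesssim\mathsf t(e). \tag{14}
$$
If $|e|\ge1/2$, these bounds hold because $\mathsf t(e)\gtrsim|e|^2$. If $|e|<1/2$, they follow from Cauchy–Schwarz and $\mathbb P(|X|>1/2)\le2\exp(-9/(128|e|^2))$.

*A variational bound.* Fix a positive $C^2$ function $\varphi$ that equals $\exp$ on $[-1,1]$ and is locally constant outside $[-2,2]$. Define
$$\ell(e,x)=\langle e,x\rangle-|e|^2/2,\qquad f(x)=\mathbb E_e\,\varphi(\ell(e,x))-1.$$
We have $\mathcal K(y)-\mathcal K(z)=\frac12\mathbb E|e|^2-I(e;y)$, so $\mathcal K(y)$ is finite. Also $\mathbb E\ell(e,y)=\frac12\mathbb E|e|^2$. Apply (A5) to $I(e;y)$ with the test function $\log\varphi(\ell)$. This gives
$$
\mathcal K(y)-\mathcal K(z)\le\mathbb E\big[\ell(e,y)-\log\varphi(\ell(e,y))\big]+\mathbb Ef(y). \tag{15}
$$

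*The first term.* By (A2), we can couple $z$ to $\chi\sim\gamma$, independently of $e$, with $\mathbb E|z-\chi|^2\le2\mathcal K(z)$. Write $\ell(e,y)=\ell_0+\ell_1$, where $\ell_0=\langle e,\chi\rangle+|e|^2/2$ and $\ell_1=\langle e,z-\chi\rangle$. Then
$$
|\ell-\log\varphi(\ell)|\lesssim|\ell|\mathbf 1_{|\ell|>1}\le2|\ell_0|\mathbf 1_{|\ell_0|>1/2}+4\ell_1^2 .
$$
By Eq. (14), the expectation is $\lesssim\mathbb E\,\mathsf t(e)+\|\Sigma\|_{\rm op}\mathcal K(z)$.

*The second term.* Now let $\chi\sim\gamma$ be optimally coupled to $y$. Since $\nabla^2f\preceq C\Sigma$, Taylor's formula and (A2) give
$$
\mathbb Ef(y)\le\mathbb E_\gamma f+\sqrt{2\mathcal K(y)\,\mathbb E_\gamma|\nabla f|^2}+C\|\Sigma\|_{\rm op}\mathcal K(y).
$$
Because $\mathbb E_\gamma\exp\ell(e,\cdot)=1$, Eq. (14) gives $\mathbb E_\gamma f\lesssim\mathbb E\,\mathsf t(e)$.

Since $e$ is centered, $\nabla f=\mathbb E_e[e(\varphi'(\ell)-1)]$. Write
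$$\varphi'(\ell)-1=(\exp\ell-1)\mathbf 1_{|e|\le1}+R.$$
Eq. (14) gives $\mathbb E_\gamma R^2\lesssim\mathsf t(e)$, and Cauchy–Schwarz gives $|\mathbb E_e[eR]|^2\le\|\Sigma\|_{\rm op}\mathbb E_eR^2$. If $e'$ is an independent copy of $e$, the other part of $\nabla f$ has squared $L^2(\gamma)$ norm
$$
\mathbb E\big[\langle e,e'\rangle(\exp\langle e,e'\rangle-1);\ |e|,|e'|\le1\big]\le2\,\mathbb E\langle e,e'\rangle^2=2\|\Sigma\|_F^2 .
$$
Thus $\mathbb E_\gamma|\nabla f|^2\lesssim\|\Sigma\|_F^2+\|\Sigma\|_{\rm op}\mathbb E\,\mathsf t(e)$. Substituting into Eq. (15) and using the AM–GM inequality proves Eq. (13).

*Adding the minibatch.* Start from $z=\beta r+\sqrt\lambda\,\xi$, which satisfies $\mathcal K(z)\le(1-\lambda)\mathcal K(r)$ by (A4). Add the $b$ vectors $e=-\sqrt{\lambda h/2}\,\zeta_i/b$ one at a time. Each has
$$\Sigma=\frac{\lambda hV}{2b},\qquad |e|^2\le\frac{\eta|\zeta_i|^2}{b^2}.$$
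Since $h\|V\|_{\rm op}\le c$, Eq. (13) and AM–GM show that each addition satisfies
$$\mathcal K(y)\le\exp\Big(\frac{\lambda}{2b}\Big)\mathcal K(z)+\frac{C\lambda}{b}D_2.$$
Iterating, and using $\exp(\lambda/2)(1-\lambda)\le1-\lambda/2$, completes the proof. ∎

## C. Proof of Theorem 3.2

Write $g=\nabla U(\theta)$ and $g'=\nabla U(\theta')$. Put
$$\bar r=\mathbb E[r\mid\theta],\qquad z=r-\bar r,\qquad K_0=\mathcal K(z\mid\theta).$$
By (A1), $K=K_0+\frac12\mathbb E|\bar r|^2$. We first move by the conditional mean and then add the centered momentum gradually:
$$
X_s=\theta-\tau g+\epsilon\bar r+sz,\qquad 0\le s\le\epsilon .
$$
Thus $X_0$ is a function of $\theta$, and $X_\epsilon=\theta'$. For $s>0$, the vector $X_s$ has a density and finite entropy, because $K_0$ and its second moment are finite.

*Step 1: the drift.* Convexity gives $\langle g,Y-\theta\rangle\le U(Y)-U(\theta)$. Also $\mathbb EU(Y)=\operatorname{Ent}(\pi)$. Expanding $w(X_0)\le\frac12\mathbb E|X_0-Y|^2$ therefore gives
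$$
\begin{aligned}
w(X_0)\le{}&w(\theta)+\epsilon\,\mathbb E\langle r,\theta-Y\rangle\\
&+\tau\Big(\operatorname{Ent}(\pi)-\mathbb EU(\theta)+\mathbb E|\bar r|^2-\epsilon\,\mathbb E\langle\bar r,g\rangle+\tfrac\tau2\mathbb E|g|^2\Big).
\end{aligned} \tag{16}
$$

*Step 2: the centered momentum.* For $s>0$, let $Y_s=\nabla\psi_s(X_s)\sim\pi$ be optimally coupled to $X_s$. The function $s\mapsto w(X_s)$ is Lipschitz on $[0,\epsilon]$. Moreover, $w(X_t)\le\frac12\mathbb E|X_t-Y_s|^2$, with equality at $t=s$. Hence, for almost every $s$,
$$
\frac{d}{ds}w(X_s)=\mathbb E\langle z,X_s-Y_s\rangle=s\,\mathbb E|z|^2-\mathbb E\langle z,Y_s\rangle .
$$
Given $\theta$, the vector $z$ is centered and $Y_s/s$ is the gradient of a convex function of $z$. By (A6) and (A3), applied conditionally,
$$
\mathbb E\langle z,Y_s/s\rangle\ge\operatorname{Ent}(z\mid\theta)+\operatorname{Ent}(Y_s/s\mid\theta)-2c_d .
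$$
The data processing inequality $I(Y_s;\theta)\le I(X_s;\theta)$ can be written as
$$
\operatorname{Ent}(Y_s/s\mid\theta)\ge\operatorname{Ent}(\pi)-\operatorname{Ent}(X_s)+\operatorname{Ent}(z\mid\theta).
$$
Combining the last three displays gives
$$
\frac d{ds}w(X_s)\le s\big(2K_0+\operatorname{Ent}(X_s)-\operatorname{Ent}(\pi)\big). \tag{17}
$$

*Step 3: entropy along the path.* Fix $s\in(0,\epsilon)$, and put $q=s/\epsilon$ and $u=\sqrt{\epsilon^2-s^2}$. We will write $\theta'$ as a copy of $X_s$ plus a nearly Gaussian increment.

Let $\Xi=\sqrt q\,z+\sqrt{1-q}\,\xi$, with $\xi\sim\gamma$ independent of everything else. Let $\tilde z$ be a conditionally independent copy of $z$ given $(\theta,\Xi)$. If $z$ were standard Gaussian, this construction would produce a Gaussian triple in which $z$ and $\tilde z$ have correlation $q$.

We compare with that triple, conditioning on $\theta$ and then averaging. The pair $(z,\Xi)$ has KL divergence $K_0$ from its Gaussian counterpart. By the chain rule, the conditional law of $z$ given $\Xi$ has average divergence at most $K_0$. This is also the conditional law of $\tilde z$ given $(z,\Xi)$. So the triple, and hence the pair $(z,\tilde z)$, has divergence at most $2K_0$.

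Each of $z$ and $\tilde z$ has divergence exactly $K_0$. Define
$$
\chi=\frac{z-q\tilde z}{\sqrt{1-q^2}},\qquad\tilde\chi=\frac{\tilde z-qz}{\sqrt{1-q^2}}.
$$
A second use of the chain rule gives
$$
\mathcal K(\chi\mid\theta,\tilde z)\le K_0,\qquad\mathcal K(\tilde\chi\mid\theta,z)\le K_0. \tag{18}
$$

The vector $\tilde X=X_0+s\tilde z$ has the law of $X_s$, and $\theta'=\tilde X+u\chi$. The map $(\tilde X,\chi)\mapsto(\theta',\chi)$ preserves volume. Using (A1) and Eq. (18), we get
$$
\operatorname{Ent}(X_s)-\operatorname{Ent}(\theta')=\mathcal K(\chi\mid\tilde X)-\mathcal K(\chi\mid\theta')\le K_0-u\,\mathbb E\langle\chi,g'\rangle+\tfrac{u^2}2\mathbb E|g'|^2 .
$$
Since $\mathbb E[\chi\mid\theta]=0$, we may replace $g'$ by $g'-g$ in the inner product. Next, $\chi=(u/\epsilon)z-q\tilde\chi$. The vector $g'-g$ is a function of $(\theta,z)$, so (A1) and Eq. (18) give
$$u\,|\mathbb E\langle\tilde\chi,g'-g\rangle|\le u\sqrt{2K_0G}\le K_0+\tfrac{u^2}2G.$$
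Therefore
$$
\operatorname{Ent}(X_s)\le\operatorname{Ent}(\theta')+2K_0+u^2\Big(\tfrac12\mathbb E|g'|^2+\tfrac12G-\tfrac1\epsilon\mathbb E\langle z,g'-g\rangle\Big). \tag{19}
$$

*Step 4: cancellation.* Insert Eq. (19) into Eq. (17) and integrate, using $\int_0^\epsilon s\,ds=\tau$ and $\int_0^\epsilon su^2\,ds=\tau^2$. Adding Eq. (16) gives
$$w(\theta')\le w(\theta)+\epsilon\,\mathbb E\langle r,\theta-Y\rangle+\tau\Gamma,$$
where
$$
\begin{aligned}
\Gamma={}&\operatorname{Ent}(\theta')-\mathbb EU(\theta)+4K_0+\mathbb E|\bar r|^2+\tfrac\tau2G\\
&-\epsilon\,\mathbb E\langle\bar r,g\rangle-\tfrac\epsilon2\mathbb E\langle z,g'-g\rangle+\tfrac\tau2\mathbb E\big(|g|^2+|g'|^2\big).
\end{aligned}
$$
Since $\Phi$ preserves volume,
$$\operatorname{Ent}(\theta')=\operatorname{Ent}(\theta)+K'-K+\tfrac12\mathbb E(|r|^2-|r'|^2).$$
Expanding $r'=r-\frac\epsilon2(g+g')$ gives
$$
\tfrac12\mathbb E(|r|^2-|r'|^2)=\epsilon\,\mathbb E\langle\bar r,g\rangle+\tfrac\epsilon2\mathbb E\langle r,g'-g\rangle-\tfrac\tau2\mathbb E\big(|g|^2+|g'|^2\big)+\tfrac\tau4G .
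$$
These terms cancel the second line of $\Gamma$. As $\operatorname{Ent}(\theta)-\mathbb EU(\theta)=-P$, we are left with
$$
\Gamma=-P+K'-K+4K_0+\mathbb E|\bar r|^2+\tfrac\epsilon2\mathbb E\langle\bar r,g'-g\rangle+\tfrac34\tau G .
$$
Finally, $\frac\epsilon2\mathbb E\langle\bar r,g'-g\rangle\le\mathbb E|\bar r|^2+\tau G/8$ and $4K_0+2\mathbb E|\bar r|^2=4K$. Hence $\Gamma\le-P+3K+K'+\tau G$. ∎

## D. Proof of Lemma 3.2

We keep the notation $g,g'$. By (A2), (A7) and $\tau L\le1$,
$$\mathbb E|\theta'-\theta|^2\le2\epsilon^2\mathbb E|r|^2+2\tau^2\mathbb E|g|^2\lesssim\tau(d+P+K).$$
The bound on $G$ follows from $|g'-g|\le L|\theta'-\theta|$. Direct expansion and convexity give
$$
\mathcal E=U(\theta')-U(\theta)-\tfrac12\langle\theta'-\theta,g+g'\rangle+\tfrac\tau4\big(|g'|^2-|g|^2\big)\le\tfrac L2|\theta'-\theta|^2+\tfrac\tau4|g'|^2 .
$$
Since $\mathbb E|g'|^2\le2\mathbb E|g|^2+2G\lesssim L(d+P+K)$, this proves Eq. (6).

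For fixed $\theta$, the function $\mathcal E(\theta,\cdot)$ is locally Lipschitz. Almost everywhere,
$$
\nabla_r\mathcal E=\tfrac\epsilon2(g'-g)-\tau\nabla^2U(\theta')\,r',\qquad\text{so}\qquad|\nabla_r\mathcal E|\le3\tau L\big(|r|+\epsilon|g|\big).
$$
Consequently,
$$|\mathcal E(\theta,r)-\mathcal E(\theta,\tilde r)|\le3\tau L\big(|r|+|\tilde r|+\epsilon|g|\big)\,|r-\tilde r|.$$
The two expectations in Eq. (7) depend only on the laws of $(\theta,r)$ and $(\theta,\tilde r)$. By (A2), we may couple $r$ and $\tilde r$, given $\theta$, so that $\mathbb E|r-\tilde r|^2\le4(K+\tilde K)$. Cauchy–Schwarz and the moment bounds (A2) and (A7) now give Eq. (7). ∎
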